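# On the Price of Making Stochastic Rankers Deterministic

Claude

*Autonomous unpublished manuscript*

## Abstract

On data without point masses, hashing turns a stochastic classifier into a deterministic one with almost the same rate metrics. We determine what happens for pairwise metrics such as the AUC. Suppose that the data have no point masses, and that a randomly chosen scoring function has advantage $\gamma$ (twice the AUC, minus one) on each of $m$ groups. Then some single scoring function has advantage $\Omega(\gamma^3/\log m)$ on every group. We prove that this is optimal in the worst case, up to a constant factor, whenever $m^{-c}\le\gamma\le0.99$, where $c>0$ is an absolute constant. In the same range, the best guarantee for a mixture of $s$ scoring functions is $\Theta(\min\{\gamma,s\gamma^3/\log m\})$.

We then replace scores by embeddings in the $d$-dimensional sphere, compared by the sign of their inner product. For fixed $d$ and $\gamma\ge m^{-c_d}$, the best deterministic guarantee is $\gamma^{2+1/d}$, up to factors polylogarithmic in $m$. The impossibility half of this result holds for every comparison rule of covering dimension $d$.

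## 1 Introduction

Algorithms for constrained and robust training usually return a distribution over models, whereas practitioners usually want to deploy one model. Cotter, Narasimhan and Gupta [1] showed that for classifiers this costs little. One replaces the random draw by a hash of the input, and the error in any finite list of rate metrics vanishes as the point masses of the data become small. This is an algorithmic form of the purification theorem of Dvoretzky, Wald and Wolfowitz [2]. Related methods have since been developed for individual fairness [3] and multicalibration [4].

Many models, such as risk scores, are instead judged on pairs of instances, through group-wise AUCs [5, 6]. Training for these metrics also produces stochastic models [5]. In their published author response, the authors of [1] name metrics over pairs, including the AUC, as a direction for future work.

Pairs bring a new difficulty. A stochastic ranker scores both members of a pair with the *same* randomly drawn function. A deterministic ranker scores each member alone, so hashing can only give the two members *independent* draws.

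We find the exact order of the resulting loss on data without point masses. Section 2 shows that an advantage of $\gamma$ on $m$ metrics becomes $\Theta(\gamma^3/\log m)$ in the worst case, for $m^{-c}\le\gamma\le0.99$. The impossibility result covers all measurable scoring functions, so neither retraining nor a larger model avoids it. Section 3 allows embeddings of a fixed dimension $d$, and shows that for $\gamma\ge m^{-c_d}$ the exponent $3$ becomes $2+1/d$, up to logarithmic factors. Section 4 gives the trade-off between advantage and remaining randomness, in the range of Section 2. The main proofs are in Appendix A.

The closest earlier obstruction that we know comes from nontransitive dice. Independent random variables arranged in a cycle cannot each beat the next with probability $3/4$, while $m$ dependent ones can do so with probability $1-1/m$ [7, 8]. This loses only a constant factor in the advantage. Singh, Kash and Ohannessian [9] show that scoring can be suboptimal for utility–fairness trade-offs in ranked lists, which is a different comparison from ours.

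Our construction for rankers combines hashing [1] with two standard ideas: sampling a small ensemble [10], and turning voters into faces of dice [11]. The main contribution is the proof that it cannot be improved. For this we build on Gopalan, Meka, Raghavendra, Singhal and Wigderson [12]. They showed that two parties can estimate the probability that one's sample exceeds the other's to error $\varepsilon$ with $\varepsilon^{-2/3}$ bits, times a logarithmic factor. We prove a distributional version without that factor. For embeddings, we combine their debiased estimator with stratified sampling from discrepancy theory [13], and adapt their spectral encoding of inner products. We also use an inequality of Hadar, Liu, Polyanskiy and Shayevitz [14], which implies the Gap-Hamming lower bound of Chakrabarti and Regev [15].

## 2 Stochastic Rankers

All spaces are standard Borel, and all maps are measurable. A *deterministic ranker* on an instance space $\mathcal X$ is a function $r:\mathcal X\to\mathbb R$. A *pairwise metric* is a pair $(P,Q)$ of distributions on $\mathcal X$, where draws from $P$ should be ranked above draws from $Q$. A *problem* is a list of metrics $(P_i,Q_i)$, $i\in[m]$. It is *atomless* if none of these distributions has a point mass.

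The *advantage* of $r$ on the $i$th metric is
$$A_i(r)=\mathbb E_{x\sim P_i,\;x'\sim Q_i}\big[\operatorname{sgn}(r(x)-r(x'))\big],$$
with $x$ and $x'$ independent. If $P_i$ and $Q_i$ are the feature distributions of the positive and negative examples in group $i$, then $(1+A_i(r))/2$ is that group's AUC. The ranker sees only $x$, which need not reveal the group.

A *stochastic ranker* $f$ draws one of finitely many base rankers $r_j$ with probabilities $p_j$. As in [5], one draw is used for both members of a pair, so $A_i(f)=\sum_jp_jA_i(r_j)$. We write $A(f)=\min_iA_i(f)$ for the worst-group advantage, and likewise $A(r)$.

### 2.1 Lower Bound

For classifiers, the lower bound of [1] vanishes on atomless data. For rankers, a large loss remains.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For all $m\ge2$ and $m^{-c}\le\gamma\le0.99$, there is an atomless problem with at most $m$ metrics, and a stochastic ranker $f$ with $A(f)\ge\gamma$, such that*
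$$A(r)\le C\,\frac{\gamma^3}{\ln m}$$
*for every deterministic ranker $r$. If $\gamma\le1/1200$, each base ranker of $f$ takes at most three values.*

To see where the cube comes from, label subpopulations by vectors in $\{\pm1\}^T$, with $T\approx\gamma^{-2}\ln m$. A stochastic ranker that reads one random coordinate can tell, with advantage $\gamma$, whether two labels have correlation of order $\gamma$. Two parties holding the labels need $\Omega(T)$ bits to decide this with error polynomially small in $m$.

With $O(k+\ln m)$ bits, however, they can estimate the advantage of any deterministic ranker to within $k^{-3/2}\sqrt{\ln m}$. Its advantage is therefore at most about $T^{-3/2}\sqrt{\ln m}$, which is $\gamma^3/\ln m$.

### 2.2 Hashing

We next identify what hashing preserves. Let $r(x,\omega)$ be a score that depends on a random seed $\omega$. The following theorem applies to $\psi(x,\omega,x',\omega')=\operatorname{sgn}(r(x,\omega)-r(x',\omega'))$, and later to embeddings.

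**Theorem 2.** *Fix a problem with $m$ metrics and a function $\psi$ with values in $[-1,1]$. Let $B_i=\mathbb E[\psi(x,\omega,x',\omega')]$, where $x\sim P_i$, $x'\sim Q_i$ and the seeds $\omega,\omega'$ are all independent.*

*Let $\pi:\mathcal X\to\mathcal C$ assign instances to finitely many clusters, and let $(h(c))_{c\in\mathcal C}$ be 4-wise independent seeds. Put $\kappa_i=\sum_c\big(P_i\{\pi=c\}+Q_i\{\pi=c\}\big)^2$. Then, with probability at least $1-\delta$ over $h$, for all $i$:*
$$\Big|\mathbb E_{x\sim P_i,\,x'\sim Q_i}\big[\psi\big(x,h(\pi(x)),x',h(\pi(x'))\big)\big]-B_i\Big|\le\frac{\kappa_i}2+\sqrt{\frac{m\kappa_i}\delta}.$$
*If the problem is atomless, $\pi$ can be chosen to make every $\kappa_i$ arbitrarily small.*

We call $B_i$ the *independent-draw* value. If the base rankers take values in $\{0,1\}$, then $\operatorname{sgn}(r(x)-r(x'))=r(x)-r(x')$. Shared and independent draws then agree, and hashing loses arbitrarily little on atomless problems. By Theorem 1, this fails once there are three score levels.

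### 2.3 Stacking

To control the independent-draw value, we give each base ranker its own range of scores. Let the seed be an index $j$, drawn with probability $w_j$, and set
$$r(x,j)=4j+\arctan r_j(x).$$
When the two indices differ, the larger one wins, and these cases cancel by symmetry. The independent-draw advantage is therefore
$$B_i=\sum_jw_j^2A_i(r_j).\tag{1}$$
Stacking $T$ equally weighted rankers thus divides their average advantage by $T$. It suffices to sample $T=O(\gamma^{-2}\ln m)$ of them, which gives the following.

**Theorem 3.** *If an atomless problem with $m\ge2$ metrics has a stochastic ranker with $A(f)\ge\gamma>0$, then it has a deterministic ranker with*
$$A(r)\ge\frac{\gamma^3}{20\ln(2m)}.$$

In the range of Theorem 1, this guarantee is optimal up to a constant factor.

## 3 Embeddings: A Few More Dimensions Are Not Enough

One might blame the loss on the requirement that a score induce a transitive order. We now drop that requirement, and ask only that the two instances be encoded separately.

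A *comparator* is a function $\phi:\mathcal U\times\mathcal V\to\{-1,0,1\}$. A *deterministic $\phi$-model* is a pair of maps $u:\mathcal X\to\mathcal U$ and $v:\mathcal X\to\mathcal V$. It should be right in either order of presentation, so its advantage on $(P,Q)$ is
$$\min\big\{\mathbb E[\phi(u(x),v(x'))],\;-\mathbb E[\phi(u(x'),v(x))]\big\},\qquad x\sim P,\ x'\sim Q.$$
A ranker is the case $\phi(u,v)=\operatorname{sgn}(u-v)$ with both maps equal to $r$.

**Definition 1.** *Let $d,K\ge1$. A comparator has dimension $d$ with constant $K$ if the following holds for every $\delta\in(0,1]$ and every distribution $\nu$ on $\mathcal V$. There is a partition of $\mathcal U$ into at most $K\delta^{-d}$ cells such that*
$$\nu\{v:\phi(u,v)\ne\phi(u',v)\}\le\delta$$
*whenever $u$ and $u'$ share a cell. The same must hold with $\mathcal U$ and $\mathcal V$ exchanged.*

The ranking comparator has dimension $1$ with constant $3$. Take as cells the $\delta,2\delta,\dots$ quantiles of $\nu$, as singletons, and the open intervals that remain. Each interval has mass at most $\delta$.

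The *inner-product comparator* $\operatorname{sgn}\langle u,v\rangle$ on the unit sphere $S^d\subset\mathbb R^{d+1}$ has dimension $d$, with a constant depending on $d$. For $d=1$, use quantiles on the circle. For $d>1$, use Haussler's packing lemma [16; 13, Chapter 5]: a set system with $O(n^d)$ traces on any $n$ points has $O(\delta^{-d})$ members that are pairwise $\delta$-separated in measure. Apply it to the sets $\{(v,y):\operatorname{sgn}\langle u,v\rangle=y\}\subseteq S^d\times\{\pm1\}$, and assign each $u$ to the nearest member of a maximal $\delta/4$-separated family.

**Theorem 4.** *For all $d,K\ge1$ there are $c,C>0$ with the following property. For all $m\ge2$ and $m^{-c}\le\gamma\le1$, there is an atomless problem with at most $m$ metrics that has a stochastic ranker with $A(f)\ge\gamma$. On this problem, for every comparator $\phi$ of dimension $d$ with constant $K$, every deterministic $\phi$-model has advantage at most*
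$$C\,\gamma^{2+1/d}\ln^{3/2}(2/\gamma)$$
*on some metric.*

The comparator may be chosen after seeing the problem. Inner products attain the exponent.

**Theorem 5.** *For every integer $d\ge1$ there is $c>0$ with the following property. If an atomless problem with $m$ metrics has a stochastic ranker with $A(f)\ge\gamma>0$, then some deterministic model for the inner-product comparator on $S^d$ has advantage at least*
$$c\,\gamma^{2+1/d}\big/\ln^5(2m/\gamma)$$
*on every metric.*

Each added dimension improves the exponent, but no fixed dimension brings it down to $2$.

## 4 Small Ensembles

We can also keep a little shared randomness. Consider all atomless problems with at most $m$ metrics that have a stochastic ranker with $A(f)\ge\gamma$. Let $\rho_s(m,\gamma)$ be the infimum, over these problems, of $\sup_gA(g)$. Here $g$ ranges over stochastic rankers with at most $s$ base rankers, which need not be those of $f$.

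**Corollary 1.** *Let $c$ be as in Theorem 1. For all integers $s\ge1$ and $m\ge2$, and all $m^{-c}\le\gamma\le0.99$,*
$$\rho_s(m,\gamma)=\Theta\Big(\min\Big\{\gamma,\ \frac{s\gamma^3}{\ln m}\Big\}\Big),$$
*with absolute implied constants.*

In this range, retaining a constant fraction of the advantage requires $\Theta(\gamma^{-2}\ln m)$ base rankers in the worst case, however they are trained.

## 5 Conclusions and Future Work

On atomless data, determinism is essentially free for rate metrics. For pairwise metrics, in the ranges above, it has a polynomial worst-case price whose exponent is set by the dimension of the comparison rule.

Our constants are large and have not been optimized. We have not determined the price when $\gamma<m^{-c}$, although Appendix A.4 shows that the cubic law must eventually fail there. The logarithmic gap between Theorems 4 and 5 is also open, as is the exact exponent when the base models are themselves embeddings.

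## References

[1] A. Cotter, H. Narasimhan, M. Gupta. On making stochastic classifiers deterministic. *NeurIPS*, 2019. Paper and author response.

[2] A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.

[3] J. Wu, Y. Chen, Y. Liu. Metric-fair classifier derandomization. *ICML*, 2022.

[4] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[5] H. Narasimhan, A. Cotter, M. Gupta, S. Wang. Pairwise fairness for ranking and regression. *AAAI*, 2020.

[6] N. Kallus, A. Zhou. The fairness of risk scores beyond classification: bipartite ranking and the xAUC metric. *NeurIPS*, 2019.

[7] Z. Usiskin. Max-min probabilities in the voting paradox. *Ann. Math. Statist.*, 1964.

[8] S. Trybuła. On the paradox of $n$ random variables. *Zastos. Mat.*, 1965.

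[9] S. Singh, I. A. Kash, M. I. Ohannessian. Scoring is not enough: addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369, 2026.

[10] R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

[11] N. Alon, G. Brightwell, H. Kierstead, A. Kostochka, P. Winkler. Dominating sets in $k$-majority tournaments. *J. Combin. Theory B*, 2006.

[12] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

[13] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[14] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.

[15] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.*, 2012.

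[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[17] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[18] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

[19] B. Rubin. Inversion and characterization of the hemispherical transform. *J. Anal. Math.*, 1999.

## Appendix

## A Proofs

For finite signed measures $\mu$ and $\nu$, write $\phi(\mu,\nu)=\iint\phi\,d\mu\,d\nu$. Information is measured in nats.

### A.1 The Hard Problems

Fix $0<\theta\le1/150$ and an integer $T$ such that $L:=\theta^2T\ge10$. Put $\eta=e^{-18L}$. Call a pair $a,b\in\{\pm1\}^T$ *high* if $\langle a,b\rangle\ge3\theta T$, and *low* if $\langle a,b\rangle\le\theta T$.

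Two lists $a_1,\dots,a_n$ and $b_1,\dots,b_n$ in $\{\pm1\}^T$ define an atomless problem with at most $n^2$ metrics. Its instance space consists of $n$ left and $n$ right unit intervals, all disjoint, with uniform distributions $S_i$ and $S'_j$. We include the metric $(S_i,S'_j)$ if $(a_i,b_j)$ is high, and $(S'_j,S_i)$ if it is low.

**Claim 1.** *This problem has a stochastic ranker with $A(f)\ge\theta/8$, each of whose base rankers takes at most three values.*

*Proof.* With probability $1/2$, draw a coordinate $t$ and signs $\sigma,\sigma'$, independently and uniformly. Give left interval $i$ the score $2$ if $\sigma a_{i,t}=1$, and $0$ otherwise. Give right interval $j$ the score $1$ if $\sigma'b_{j,t}=1$, and $2$ otherwise. Then multiply all scores by $\sigma\sigma'$.

Before the multiplication, the sign of left minus right is $1,0,-1,-1$ when $(\sigma a_{i,t},\sigma'b_{j,t})$ is $(+,+),(+,-),(-,+),(-,-)$ respectively. After it, the mean sign given $t$ is therefore $a_{i,t}b_{j,t}/4$.

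With probability $\theta/4$, score the left intervals $0$ and the right intervals $1$. Otherwise use a constant score. The mean sign is then $\langle a_i,b_j\rangle/(8T)-\theta/4$. This is at least $\theta/8$ on high pairs and at most $-\theta/8$ on low pairs. $\square$

A *family* assigns a distribution $\mu_a$ on $\mathcal U$ to each left index and a distribution $\nu_b$ on $\mathcal V$ to each right index. It *violates margin $\varepsilon$* on a high pair if $\phi(\mu_a,\nu_b)<\varepsilon$, and on a low pair if $\phi(\mu_a,\nu_b)>-\varepsilon$. A deterministic $\phi$-model with advantage at least $\varepsilon$ on every metric gives a family with no violations: take the laws of $u$ under $S_i$ and of $v$ under $S'_j$.

We first consider families indexed by the whole cube on both sides. Say that $\varepsilon$ is *out of reach* for $\phi$ if every such family violates margin $\varepsilon$ on at least an $\eta$ fraction of all pairs.

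Let $\mathcal D_0$ be the uniform distribution on pairs $(a,b)$. Under $\mathcal D_1$, the coordinates $(a_t,b_t)$ are independent pairs of uniform signs with correlation $4\theta$. The likelihood ratio has second moment $(1+16\theta^2)^T\le e^{16L}$ under $\mathcal D_0$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathcal D_1(E)\le e^{8L}\sqrt{\mathcal D_0(E)},\qquad \mathrm{KL}(\mathcal D_1\|\mathcal D_0)\le16L.\tag{2}$$
The event $E$ may also depend on independent coins.

Suppose that Alice holds $a$ and Bob holds $b$, and let $\Pi$ be the transcript of an interactive protocol. Hadar et al. [14, Equation (10); Theorems 4 and 5] prove the following for coordinates with correlation $\varrho$. The divergence of the law of $(a,\Pi)$ from its law under independence is at most $\varrho^2I(\Pi;a,b)$.

For a deterministic protocol, this mutual information is at most the expected length $\mathbb E_1|\Pi|$ in bits under $\mathcal D_1$. Fixing the coins of a public-coin protocol and then averaging, we obtain
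$$\mathrm{KL}\big(\mathrm{Law}_1(\text{coins},\Pi)\,\|\,\mathrm{Law}_0(\text{coins},\Pi)\big)\le16\theta^2\,\mathbb E_1|\Pi|.\tag{3}$$

**Lemma 1.** *Suppose that every family on the cube admits a public-coin protocol with $\mathbb E_1|\Pi|<T/64$, whose transcript and coins determine an estimate $Z$ satisfying*
$$\Pr\{|Z-\phi(\mu_a,\nu_b)|\ge\varepsilon\}\le2e^{-L}$$
*under both $\mathcal D_0$ and $\mathcal D_1$. Then $\varepsilon$ is out of reach for $\phi$.*

*Proof.* Suppose that a family violates margin $\varepsilon$ on less than an $\eta$ fraction of pairs. By (2), violations have probability at most $e^{-L}$ under both distributions. By Hoeffding's inequality, $\mathcal D_0\{\text{not low}\}$ and $\mathcal D_1\{\text{not high}\}$ are at most $e^{-L/2}$.

Hence $\mathcal D_0\{Z>0\}$ and $\mathcal D_1\{Z\le0\}$ are at most $e^{-L/2}+3e^{-L}\le2e^{-L/2}$. By data processing, the left side of (3) is at least
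$$(1-2e^{-L/2})(L/2-\ln2)-\ln2\ge L/4.$$
So $\mathbb E_1|\Pi|\ge L/(64\theta^2)=T/64$, a contradiction. $\square$

The whole cube would give too many metrics. The next three lemmas replace it by short lists.

**Lemma 2.** *Let $\phi$ have dimension $d$ with constant $K$, and let $\tau\in(0,1]$. Put $M=\lfloor K\tau^{-d}\rfloor$ and $B=\lceil M/\tau\rceil$. Every finite family $(\mu_a),(\nu_b)$ has a rounding $(\mu'_a),(\nu'_b)$ such that:*

*(i) all $\mu'_a$ are supported on one set of at most $M$ points, and likewise all $\nu'_b$;*

*(ii) all probabilities are multiples of $1/B$;*

*(iii) the average of $|\phi(\mu_a,\nu_b)-\phi(\mu'_a,\nu'_b)|$ over all pairs is at most $6\tau$.*

*Proof.* Apply Definition 1 to the average of the $\nu_b$, with $\delta=\tau$, and move each $u$ to a fixed representative of its cell. This changes $\phi(\mu_a,\nu_b)$ by at most $2\tau$ on average. Do the same on $\mathcal V$, using the average of the new left distributions. Finally, round the probabilities to multiples of $1/B$, preserving their sum. This moves each distribution by at most $M/B\le\tau$ in $\ell_1$. $\square$

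The next lemma is a form of subsampling for dense constraint problems [17, 18]. We include a proof. It uses the standard fact that, for $N$ averages of $q$ independent $[0,1]$-valued variables each, the expected largest deviation from the mean in a given direction is at most $\sqrt{\ln N/(2q)}$.

**Lemma 3.** *Let $a,b$ be independent with finite ranges, let $\Sigma$ be a finite alphabet, and let $\ell(a,b,y,z)\in[0,1]$ for $y,z\in\Sigma$. Define*
$$\mathrm{OPT}=\min_{y(\cdot),\,z(\cdot)}\mathbb E[\ell(a,b,y(a),z(b))].$$
*For an integer $q\ge1$, draw $n=q^2$ independent copies of each of $a$ and $b$, and define*
$$\mathrm{OPT}_n=\min_{y,z\in\Sigma^n}\frac1{n^2}\sum_{i,j}\ell(a_i,b_j,y_i,z_j).$$
*Then $\mathbb E[\mathrm{OPT}_n]\ge\mathrm{OPT}-6\sqrt{\sigma/q}$, where $\sigma=\max\{1,\ln|\Sigma|\}$.*

*Proof.* We show that sampling only the $b$ side lowers the expected optimum by at most $3\sqrt{\sigma/q}$. Applying this again to the $a$ side, conditionally on the first sample, proves the lemma.

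Let $y(\cdot),z_1,\dots,z_n$ attain the optimum $\mathrm{OPT}'$ after the $b$ side is sampled. Draw independent uniform indices $J_1,\dots,J_q\in[n]$. For $w\in\Sigma^q$, let $y_w(a)$ minimize $\sum_l\ell(a,b_{J_l},\cdot,w_l)$, with ties broken in a fixed order. Put $w^*=(z_{J_1},\dots,z_{J_q})$.

For each $a$, the label $y_{w^*}(a)$ minimizes an unbiased $q$-sample estimate of the cost against $z_1,\dots,z_n$. Over the draw of $J$, the expected cost of $(y_{w^*},z)$ is therefore at most $\mathrm{OPT}'+\sqrt{\sigma/(2q)}$.

On the other hand, let $g_w(b)=\min_{z'\in\Sigma}\mathbb E_a[\ell(a,b,y_w(a),z')]$. Each $g_w$ has mean at least $\mathrm{OPT}$, and the cost of $(y_{w^*},z)$ is at least
$$\min_w\frac1n\sum_{j\notin\{J_1,\dots,J_q\}}g_w(b_j).$$
Condition on $J$ and the $b_{J_l}$. This fixes the $|\Sigma|^q$ functions $g_w$, and leaves at least $n-q$ independent samples. The expectation of the last display is thus at least $\mathrm{OPT}-q/n-\sqrt{q\sigma/(2n)}$. Combining the two bounds gives
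$$\mathbb E[\mathrm{OPT}']\ge\mathrm{OPT}-1/q-\sqrt{2\sigma/q}\ge\mathrm{OPT}-3\sqrt{\sigma/q}.\qquad\square$$

**Lemma 4.** *Let $\mathcal F$ be a class of comparators of dimension $d$ with constant $K$. Suppose that $\varepsilon\in(0,1/2]$ is out of reach for each of them. Then there are lists of length $n\le(\varepsilon\eta)^{-C_1}$, where $C_1$ depends only on $d$ and $K$, for which no deterministic $\phi$-model with $\phi\in\mathcal F$ has advantage at least $2\varepsilon$ on every metric.*

*Proof.* Take $\tau=\varepsilon\eta/24$ in Lemma 2. A rounded family is described by two things. One is a *table*, meaning an $M\times M$ submatrix of some $\phi\in\mathcal F$, with repeated rows and columns allowed. There are at most $3^{M^2}$ tables. The other is a label for each index, from the alphabet $\Sigma$ of distributions on $[M]$ with denominator $B$. Here $|\Sigma|\le(B+1)^M$.

For a fixed table, let $\ell$ indicate a violation of margin $\varepsilon$. By hypothesis, $\mathrm{OPT}\ge\eta$. Draw both lists uniformly at random, with $n=q^2$.

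Changing one of the $2n$ list entries changes $\mathrm{OPT}_n$ by at most $1/n$. By McDiarmid's inequality, $\mathrm{OPT}_n$ is subgaussian with variance proxy $1/(2n)$. Together with Lemma 3, this gives
$$\mathbb E\Big[\min_{\text{tables}}\mathrm{OPT}_n\Big]\ge\eta-6\sqrt{\sigma/q}-2M/q.$$
The right side exceeds $\eta/4$ for some $q$ polynomial in $1/(\varepsilon\eta)$. Fix lists on which the minimum exceeds $\eta/4$.

If a model had advantage at least $2\varepsilon$ on every metric, we could round its family by Lemma 2. By Markov's inequality, the rounding would violate margin $\varepsilon$ on at most a $6\tau/\varepsilon=\eta/4$ fraction of pairs, a contradiction. $\square$

### A.2 Lower Bound

In this section, $\phi(u,v)=\operatorname{sgn}(u-v)$.

We may assume that any finite family consists of atomless distributions on $[0,1]$. To see this, let $W$ be the distribution function of the average of all its members. Replace each score $z$ by $W(z-)+\xi\,(W(z)-W(z-))$, with an independent uniform $\xi\in[0,1]$. The average becomes uniform, so each member has a density. Strict comparisons are preserved almost surely, and ties are broken symmetrically. Hence every $\phi(\mu_a,\nu_b)$ is unchanged.

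**Lemma 5.** *Let $\alpha$ and $\beta$ be real functions on finite nonempty sets $U$ and $V$. There are subsets $U'$ and $V'$, each of at least half the size, such that the truth value of $\alpha(a)\le\beta(b)$ is constant on $U'\times V'$.*

*Proof.* Let $\alpha_0,\beta_0$ be medians. If $\alpha_0\le\beta_0$, take $\{\alpha\le\alpha_0\}\times\{\beta\ge\beta_0\}$. Otherwise take $\{\alpha\ge\alpha_0\}\times\{\beta\le\beta_0\}$. $\square$

**Lemma 6.** *Let $\mu,\nu$ be atomless distributions on $[0,1]$ with quantile functions $F,G$. Divide the unit square into a $k\times k$ grid of equal cells. Fewer than $2k$ adaptive comparisons of the form $F(i/k)\le G(j/k)$ identify fewer than $2k$ undecided cells, and determine the almost everywhere constant value of $\operatorname{sgn}(F(s)-G(t))$ on each other cell. In particular, their outcomes determine $\phi(\mu,\nu)$ to within $2/k$.*

*Proof.* Start at $(i,j)=(1,1)$. Mark cell $(i,j)$ undecided and make the comparison. If $F(i/k)\le G(j/k)$, then by monotonicity the sign is $-1$ almost everywhere on the cells $(i,j')$ with $j'>j$, and we increase $i$. Otherwise it is $+1$ on the cells $(i',j)$ with $i'>i$, and we increase $j$.

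The untreated cells always form the block $\{i,\dots,k\}\times\{j,\dots,k\}$, which is empty after at most $2k-1$ steps. The last statement holds because $\phi(\mu,\nu)$ is the integral of the sign over the square. $\square$

**Lemma 7.** *For every family on the cube and every integer $k\ge1$, there is a public-coin protocol with $\mathbb E_1|\Pi|\le240L+42k$, whose estimate satisfies*
$$\Pr\{|Z-\phi(\mu_a,\nu_b)|\ge\varepsilon\}\le2e^{-\varepsilon^2k^3/4}$$
*for every $(a,b)$ and every $\varepsilon>0$.*

*Proof.* The coins select an independent uniform point in each cell. The parties make the comparisons of Lemma 6, and then evaluate the sign at the selected point of each undecided cell. Let $Z$ be the average of the resulting $k^2$ signs. It is unbiased, and its random part is a sum of fewer than $2k$ independent terms in $[-k^{-2},k^{-2}]$. Hoeffding's inequality gives the error bound.

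It remains to carry out at most $4k$ comparisons cheaply. Fix the coins. At any time, the inputs consistent with the transcript form a rectangle $U\times V$. The pending comparison has the form $\alpha(a)\le\beta(b)$, for functions known to both parties.

In one *round*, they take $U',V'$ from Lemma 5 and announce whether $a\in U'$ and whether $b\in V'$. If both hold, the comparison is resolved. If not, they repeat on the new, strictly smaller rectangle. The protocol therefore terminates.

Under $\mathcal D_0$, the input is uniform on the current rectangle, so each round succeeds with conditional probability at least $1/4$. The number $R$ of rounds is thus stochastically dominated by a sum of $4k$ independent geometric variables with success probability $1/4$. Each such variable $Y$ has $\mathbb E[(8/7)^Y]=2$, so $\mathbb E_0[(8/7)^R]\le2^{4k}$. The variational formula for divergence and (2) give
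$$\ln(8/7)\,\mathbb E_1[R]\le\mathrm{KL}(\mathcal D_1\|\mathcal D_0)+\ln\mathbb E_0[(8/7)^R]\le16L+4k\ln2.$$
Hence $\mathbb E_1[R]\le120L+21k$. Each round uses two bits. $\square$

**Proof of Theorem 1.** *Case 1: $\gamma\le1/1200$.* Let $C_1$ be the constant of Lemma 4 for $d=1$ and $K=3$. Set
$$\theta=8\gamma,\qquad T=\Big\lfloor\frac{\ln m}{76\,C_1\theta^2}\Big\rfloor.$$
Our assumptions force $m\ge1200^{1/c}$. We can therefore choose $c\le1/(12C_1)$ small enough that $L\ge10$ always holds. Then $L=\Theta(\ln m)$ and $T\ge225000$.

Take $k=\lfloor T/10^4\rfloor$ and $\varepsilon=2\sqrt{L/k^3}$. The protocol of Lemma 7 errs by $\varepsilon$ or more with probability at most $2e^{-L}$. Since $L\le T/22500$, its expected length is at most $240L+42k<T/64$. By Lemma 1, $\varepsilon$ is out of reach. Moreover,
$$\theta^3/L\le\varepsilon\le3\cdot10^6\,\theta^3/L<1/2.$$

Lemma 4 now supplies a problem with at most
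$$n^2\le(\theta^{-3}e^{19L})^{2C_1}\le m^{6cC_1}\cdot m^{1/2}\le m$$
metrics, on which every deterministic ranker has $A(r)<2\varepsilon=O(\gamma^3/\ln m)$. Claim 1 supplies $f$.

*Case 2: $1/1200<\gamma\le0.99$.* It suffices to give a problem with $A(f)\ge0.99$ and $A(r)=O(1/\ln m)$ for all $r$. Let $N=400$, $k=\lfloor\ln m/(6N^2\ln N)\rfloor$ and $T=3N^2k$. If $k=0$, then $m$ is bounded, and one metric with disjoint supports suffices.

Otherwise, index the left and right intervals by $\mathbb Z_N^T$. Call $(a,b)$ high if $a_t=b_t+1$ in all but at most $T/N$ coordinates, and low if the same holds for $a_t=b_t-1$. Define the metrics as before. There are at most $N^{2T}\le m$ of them.

Let $f$ draw a uniform coordinate $t$ and shift $z\in\mathbb Z_N$. It gives an interval with index $a$, on either side, the score $(a_t+z)\bmod N$. When $a_t=b_t\pm1$, the mean sign over $z$ is $\pm(1-2/N)$. Thus
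$$A(f)\ge(1-1/N)(1-2/N)-1/N\ge0.99.$$

Now fix $r$, and consider its family. Follow the comparisons of Lemma 6, applying Lemma 5 to each in turn. This gives sets $U,V$ of density at least $4^{-k}$ such that all the outcomes are constant on $U\times V$. The values of $\phi(\mu_a,\nu_b)$ on this rectangle differ by at most $4/k$.

By McDiarmid's inequality, the mean Hamming distance to a set of density at least $4^{-k}$ is at most $\sqrt{Tk\ln2}$. Any two such sets therefore contain points within distance $2\sqrt{Tk\ln2}\le T/N$. Applying this to $U$ and $V\pm(1,\dots,1)$ shows that $U\times V$ contains both a high and a low pair. Hence $2A(r)\le4/k=O(1/\ln m)$. $\square$

### A.3 Hashing and Stacking

**Proof of Theorem 2.** We bound the bias and the variance, following the approach of [1]. Let $Z_i(h)$ be the expectation over $x,x'$ in the statement.

If $\pi(x)\ne\pi(x')$, the two seeds are independent. The remaining pairs have probability $\sum_cP_i\{\pi=c\}Q_i\{\pi=c\}\le\kappa_i/4$. So $|\mathbb E_hZ_i-B_i|\le\kappa_i/2$.

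The variance of $Z_i$ is the average, over two independent pairs of instances, of the covariance over $h$ of their values of $\psi$. By 4-wise independence, this covariance vanishes unless the two pairs have a cluster in common. That has probability at most $\kappa_i$, and the covariance is always at most $1$. Hence $\operatorname{Var}Z_i\le\kappa_i$. Chebyshev's inequality and a union bound give the stated inequality.

For an atomless problem, partition $\mathcal X$ into finitely many sets of mass at most $\tau$ under $\sum_i(P_i+Q_i)$. Then $\kappa_i\le2\tau$, and $\tau>0$ is arbitrary. $\square$

**Proof of Theorem 3.** Draw $T\ge8\gamma^{-2}\ln(2m)$ base rankers independently from $f$. By Hoeffding's inequality, their average advantage on a given metric falls below $\gamma/2$ with probability at most $e^{-T\gamma^2/8}\le1/(2m)$. Fix a sample for which this happens on no metric.

By (1), stacking the sample with weights $1/T$ gives independent-draw advantage at least $\gamma/(2T)$. We can take $T\le9\gamma^{-2}\ln(2m)$, so this is at least $\gamma^3/(18\ln(2m))$. Apply Theorem 2 with sufficiently fine clusters. $\square$

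### A.4 Sanity Check

Theorem 1 needs some lower limit on $\gamma$. For an ensemble $g$ with $s$ members and probabilities $p_j$, take $w_j\propto\sqrt{p_j}$ in (1). Whenever $A_i(g)\ge0$, the Cauchy–Schwarz inequality gives
$$B_i=A_i(g)\Big/\Big(\sum_j\sqrt{p_j}\Big)^2\ge A_i(g)/s.\tag{4}$$
By Carathéodory's theorem, any stochastic ranker can be reduced to $m+1$ members without changing its advantages. On atomless problems, deterministic rankers therefore come arbitrarily close to advantage $\gamma/(m+1)$, or exceed it. This is larger than $C\gamma^3/\ln m$ once $\gamma^2<\ln m/(C(m+1))$.

### A.5 Embeddings

**Lemma 8.** *Let $\phi$ have dimension $d$ with constant $K$. For every family on the cube and every integer $k\ge1$, there is a protocol of length $O_{d,K}(k\ln(2k))$ whose estimate satisfies*
$$\mathbb E_0|Z-\phi(\mu_a,\nu_b)|\le10\,k^{-1-1/(2d)}.$$

*Proof.* Round the family by Lemma 2 with $\tau=k^{-2}$. Apply Definition 1 to the average $\bar\nu$ of the $\nu'_b$, with $\delta=k^{-1/d}$, to obtain at most $Kk$ cells in $\mathcal U$.

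Let $p_c$ be the mass of cell $c$ under $\mu'_a$. For each cell with $p_c>0$, Alice draws $\lceil kp_c\rceil$ independent points from $\mu'_a$ conditioned on the cell. She gives each the weight $p_c/\lceil kp_c\rceil\le1/k$. This defines a distribution $\hat\mu$ on at most $(K+1)k$ points. Bob forms the empirical distribution $\hat\nu$ of $k$ independent draws from $\nu'_b$. All the randomness can be taken from public coins.

They exchange $\hat\mu$ and $\hat\nu$. Each point and each $p_c$ takes $O_{d,K}(\ln(2k))$ bits. Bob then announces $\phi(\hat\mu,\nu'_b)$ and Alice announces $\phi(\mu'_a,\hat\nu)$, each to precision $\tau$. Up to an error of $2\tau$, the output is the debiased estimate of [12]:
$$Z'=\phi(\hat\mu,\nu'_b)+\phi(\mu'_a,\hat\nu)-\phi(\hat\mu,\hat\nu).$$
By bilinearity, its error is
$$E:=\phi(\mu'_a,\nu'_b)-Z'=\phi(\mu'_a-\hat\mu,\ \nu'_b-\hat\nu).$$

Let $g(v)=\int\phi(u,v)\,d(\mu'_a-\hat\mu)(u)$. Averaging over Bob's sample gives $\mathbb E[E^2]\le k^{-1}\mathbb E_{v\sim\nu'_b}[g(v)^2]$. Averaging over Alice's sample gives, for each $v$,
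$$\mathbb E[g(v)^2]\le\frac1k\sum_cp_c\operatorname{Var}_{u\mid c}\phi(u,v)\le\frac2k\sum_cp_c\Pr_{u,u'\mid c}\{\phi(u,v)\ne\phi(u',v)\}.$$
Here $u,u'$ are independent draws from $\mu'_a$ conditioned on $c$.

Under $\mathcal D_0$, a draw $v\sim\nu'_b$ has law $\bar\nu$ and is independent of $a$. By the choice of cells, $\mathbb E_0[E^2]\le2\delta/k^2=2k^{-2-1/d}$. The two roundings add at most $8\tau\le8k^{-1-1/(2d)}$ to the mean absolute error. $\square$

**Proof of Theorem 4.** All constants here depend only on $d$ and $K$. Since advantages are at most $1$, we may enlarge $C$ and assume that $\gamma$ is below any such constant.

Let $\theta=8\gamma$ and $T=\lceil10/\theta^2\rceil$, so that $10\le L\le11$. Choose $k=\Theta(T/\ln T)$ so that the protocol of Lemma 8 has length below $T/64$. Put
$$\varepsilon=10\,e^{18L}k^{-1-1/(2d)}=\Theta\Big(\gamma^{2+1/d}\ln^{1+1/(2d)}(1/\gamma)\Big).$$
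By Markov's inequality, the error is $\varepsilon$ or more with probability at most $e^{-18L}$ under $\mathcal D_0$. By (2), this probability is at most $e^{-L}$ under $\mathcal D_1$.

Lemma 1 shows that $\varepsilon$ is out of reach for every comparator of dimension $d$ with constant $K$. Apply Lemma 4 to this class. The resulting problem has $\gamma^{-O(1)}$ metrics, which is at most $m$ if $c$ is small enough. On it, every model has advantage below $2\varepsilon$ on some metric. Claim 1 supplies $f$. $\square$

For Theorem 5 we need three facts about spherical harmonics. All integrals over $S^d$ use the uniform probability measure. For odd $D$, let $Y_1,\dots,Y_T$ be the union of real orthonormal bases for the harmonics of each odd degree at most $D$.

1. The dimension is $T=\binom{D+d}{d}$.
2. By the addition theorem, $\sum_tY_t(u)^2=T$ for every $u$.
3. We have $\int\operatorname{sgn}\langle u,v\rangle Y_t(v)\,dv=\lambda_tY_t(u)$. If $Y_t$ has degree $l$, then $|\lambda_t|$ is $\Gamma(l/2)/\Gamma((l+d+1)/2)$ times a positive constant depending only on $d$ [19].

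It follows that $\lambda:=\min_t|\lambda_t|=\Omega_d(T^{-1/2-1/(2d)})$. Also $\lambda\le1$.

**Proof of Theorem 5.** Let $\Lambda=\lceil\log_2(6m/\gamma)\rceil$.

*Step 1: quantizing the scores.* For each $r_j$, average its laws under $Q_1,\dots,Q_m$. Take the quantile partition of Section 3 for this average, with $\delta=\gamma/(2m)$. Replace each score by the position of its cell in increasing order, written with $\Lambda$ bits.

A comparison changes only if both scores lie in the same open interval, and then its sign becomes $0$. On each metric this has probability at most $m\delta=\gamma/2$. The quantized ensemble therefore has advantage at least $\gamma/2$.

*Step 2: writing comparisons as products of signs.* Draw $j\sim p$, a uniform position $l\in[\Lambda]$, and an independent uniform sign for each binary string of length $l-1$. Let $e(x)$ be the sign attached to the leading $l-1$ bits of the quantized $r_j(x)$. Let $y(x)=\pm1$ according as its $l$th bit is $1$ or $0$. With equal probabilities, set $(\xi,\zeta)=(ey,e)$ or $(e,-ey)$.

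Given $j$ and $l$, the mean of $\xi(x)\zeta(x')$ is $(y(x)-y(x'))/2$ if the leading bits agree, and $0$ otherwise. Only the first differing bit contributes, so
$$\mathbb E[\xi(x)\zeta(x')]=\frac1\Lambda\sum_jp_j\operatorname{sgn}(r_j(x)-r_j(x')).$$
For each $x$, both $\xi(x)$ and $\zeta(x)$ are uniform signs.

Choose the least odd $D$ with $T\ge32\Lambda^2\gamma^{-2}\ln(16m)$. Then $T=O_d(\Lambda^3/\gamma^2)$. Draw $T$ independent copies $(\xi_t,\zeta_t)$, and put $H(x,x')=T^{-1}\sum_t\xi_t(x)\zeta_t(x')$. By Hoeffding's inequality, with probability at least $3/4$, for all $i$:
$$\mathbb E_{P_i\times Q_i}[H]\ge\frac\gamma{4\Lambda},\qquad\mathbb E_{Q_i\times P_i}[H]\le-\frac\gamma{4\Lambda}.\tag{5}$$

*Step 3: encoding the signs as densities.* Let $\beta>0$ satisfy $\beta^2=2\ln(128m\Lambda/(\lambda\gamma))$, so that $1\le\beta^2=O_d(\Lambda)$. Define
$$g_x=\frac1{\beta\sqrt T}\sum_t\xi_t(x)Y_t,\qquad g'_x=\frac1{\beta\sqrt T}\sum_t\frac\lambda{\lambda_t}\zeta_t(x)Y_t.$$
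By orthonormality and the third fact,
$$\iint\operatorname{sgn}\langle u,v\rangle\,g_x(u)\,g'_{x'}(v)\,du\,dv=\frac\lambda{\beta^2}H(x,x').\tag{6}$$

Clip these functions to $[-1,1]$, obtaining $\bar g_x$ and $\bar g'_x$. They remain odd, so $1+\bar g_x$ and $1+\bar g'_x$ are probability densities. Use a seed to draw $u(x)$ from the first and $v(x)$ from the second.

The kernel $\operatorname{sgn}\langle u,v\rangle$ integrates to zero in each variable. The independent-draw value at $(x,x')$ is therefore the left side of (6) with the clipped functions. Both $g_x$ and $g'_{x'}$ have $L^2$ norm at most $1$, so clipping changes that integral by at most
$$\|g_x-\bar g_x\|_1+\|g'_{x'}-\bar g'_{x'}\|_1.$$

For fixed $x$ and $u$, the second fact and Hoeffding's inequality give $\Pr\{|g_x(u)|>z\}\le2e^{-\beta^2z^2/2}$ over the draws of Step 2. The same holds for $g'_x$. Integrating over $z\ge1$ shows that each of the two norms has expectation at most $2e^{-\beta^2/2}/\beta^2$.

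Sum the mean clipping errors over the $2m$ product distributions in (5). By Markov's inequality, with probability at least $1/2$ this sum is at most
$$\frac{16m\,e^{-\beta^2/2}}{\beta^2}=\frac{\lambda\gamma}{8\Lambda\beta^2}.$$
Fix draws for which both this bound and (5) hold. By (6), the independent-draw advantage on every metric is at least
$$\frac{\lambda\gamma}{8\Lambda\beta^2}=\Omega_d\Big(\frac\gamma{\Lambda^2}\Big(\frac{\gamma^2}{\Lambda^3}\Big)^{\frac12+\frac1{2d}}\Big)=\Omega_d\Big(\frac{\gamma^{2+1/d}}{\Lambda^5}\Big).$$
Theorem 2, applied to the $2m$ ordered pairs of distributions with sufficiently fine clusters, gives a deterministic model with at least half this advantage. $\square$

### A.6 Small Ensembles

**Proof of Corollary 1.** Consider the problem of Theorem 1, and an ensemble $g$ with at most $s$ members and $A(g)>0$. By (4) and Theorem 2, $\sup_rA(r)\ge A(g)/s$. Hence $\rho_s(m,\gamma)\le Cs\gamma^3/\ln m$.

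Next, take atomless $P,Q$ with disjoint supports. On the single metric $(\gamma P+(1-\gamma)Q,\ Q)$, the largest possible advantage is exactly $\gamma$. Hence $\rho_s(m,\gamma)\le\gamma$.

For the other direction, sample as in the proof of Theorem 3, with $T$ the least multiple of $s$ that is at least $8\gamma^{-2}\ln(2m)$. Split the sample into $s$ equal batches, and stack each batch with weights $s/T$. By (1), the average of the $s$ independent-draw advantages on each metric is at least
$$\frac{s\gamma}{2T}\ge\min\Big\{\frac\gamma4,\ \frac{s\gamma^3}{32\ln(2m)}\Big\}.$$
Apply Theorem 2 to each batch, and mix the $s$ resulting deterministic rankers uniformly. $\square$
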